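\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LD}{L_{\mathcal D}}
\newcommand{\LS}{L_{\mathbf S}}
\newcommand{\wmn}{\hat w_{\mathit{MN}}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{On the Worst-Case Risk of Low-Norm Interpolators:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with many ``junk'' features, how bad can an interpolator be if its norm is at most $\alpha$ times the minimum? Zhou, Sutherland and Srebro proved that the expected worst-case risk tends to exactly $\alpha^2$ times the Bayes risk. We give a short, elementary proof of their full theorem. Once the junk coordinates are minimized out, the rescaled squared norm and the risk are nearly the same quadratic function of the signal coordinates, and both halves of the theorem follow from this one comparison. We use no duality, Gaussian comparison theorem or concentration inequality, and we do not need to know beforehand that any interpolator is consistent.
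\end{abstract}

\section{Introduction}

A linear predictor can fit noisy labels exactly and still approach the Bayes risk \cite{BLLT}. Ordinary uniform convergence is poorly suited to high-dimensional problems of this kind \cite{NK}. Zhou, Sutherland and Srebro \cite{ZSS} showed, in a model with a few signal features and many weak junk features, that it succeeds once attention is restricted to predictors with zero training error. Their main theorem is sharp: among interpolators whose norm is within a factor $\alpha$ of the smallest possible, the largest risk is asymptotically $\alpha^2\sigma^2$, where $\sigma^2$ is the noise variance.

The proof in \cite{ZSS} has several stages. Strong duality for a non-convex quadratic program expresses the worst-case risk through a restricted eigenvalue, whose limit is found by a block matrix analysis. An auxiliary minimal-risk interpolator is introduced, and its risk and the expected squared norms of two interpolators are computed. A chain of dominated convergence arguments then yields consistency of the minimal-norm interpolator, which is fed back in to remove a remainder term. Later work \cite{KZSS,ZKSS,ZDKS} gives high-probability upper bounds in far greater generality, by means of the Gaussian minimax theorem.

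We show that the theorem needs none of these tools. Fix the signal part of a predictor. The junk part must fit whatever residual remains. The squared norm needed for this is nearly proportional to the mean squared residual, which is in turn nearly the risk. Multiplying the budget for the squared norm by $\alpha^2$ therefore multiplies the attainable risk by $\alpha^2$. This link between norm and risk has been used to locate the minimal-norm interpolator, most explicitly by Barzilai and Shamir \cite{BS}. We write it as an inequality that holds for almost every sample and apply it to a whole sublevel set. This bounds the worst-case risk from both sides (Proposition~\ref{prop:sandwich}), and one second moment then determines the limit (Theorem~\ref{thm:main}).

\section{Problem setting}\label{sec:setting}

We work in the junk features model, Setting B of \cite{ZSS}. Fix $d_S\ge1$, $w_S^*\in\R^{d_S}$ and $\sigma\ge0$.\footnote{The condition $d_S\ge1$ is implicit in the theorem of \cite{ZSS}. With no signal coordinate, the limit is $\sigma^2$ for every $\alpha$.} Given $\lambda_n>0$ and $d_J$, we observe $n$ independent copies of $(x,y)$, where $x=(x_S,x_J)$,
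\[
x_S\sim\N(0,I_{d_S}),\qquad
x_J\sim\N\Big(0,\frac{\lambda_n}{d_J}I_{d_J}\Big),\qquad
y=\langle w_S^*,x_S\rangle+\sigma\epsilon,\qquad \epsilon\sim\N(0,1),
\]
and $x_S,x_J,\epsilon$ are independent. In matrix form, $X=(X_S,X_J)$ and $Y=X_Sw_S^*+\sigma g$ with $g\sim\N(0,I_n)$. A predictor $w=(u,v)\in\R^{d_S}\times\R^{d_J}$ has empirical risk $\LS(w)=\frac1n\norm{Y-Xw}^2$ and population risk
\begin{equation}\label{eq:risk}
\LD(w)=\E(y-\langle w,x\rangle)^2=\ell(u)+\frac{\lambda_n}{d_J}\norm v^2,
\qquad\text{where}\quad \ell(u)=\sigma^2+\norm{u-w_S^*}^2 .
\end{equation}
An \emph{interpolator} is a solution of $Xw=Y$, and $\wmn$ is the one of least Euclidean norm. Matrix norms are operator norms.

It is convenient to treat the noise as one more signal column. Put
\[
A=(X_S,\;g)\in\R^{n\times(d_S+1)},\qquad
W_S=\frac1nA\tp A,\qquad
W_J=\frac1{\lambda_n}X_JX_J\tp .
\]
The matrices $W_S$ and $W_J$ are independent, and each is the sample covariance of standard Gaussian vectors: $n$ vectors in $\R^{d_S+1}$ for $W_S$, and $d_J$ vectors in $\R^n$ for $W_J$. We let $d_J\to\infty$ first, drawing the latter vectors from a single i.i.d.\ sequence, and then let $n\to\infty$. We may thus assume $d_J\ge n>d_S$, so that both matrices are almost surely invertible.

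\paragraph{Relationship to previous arguments}
That many weak features act as a ridge penalty on the others appears in \cite{KLS} and in \cite[Section 2]{ZSS}, and is called self-induced regularization in \cite{BMR}. Lecu\'e and Shang \cite{LS} analyze $\wmn$ by combining this decomposition with near-isometry properties of the two blocks of $X$. Closest to our argument is \cite[Section 4.1]{BS}, which minimizes over the junk block first and notes that the resulting norm is approximately proportional to $\sqrt{\ell(u)}$. The elimination step below is therefore not new. Those arguments use it to study the minimizer, while we use it for the exact expected supremum over a ball. For that supremum, Corollary 2 and Theorem 2 of \cite{KZSS} give the upper half of Theorem~\ref{thm:main} in probability. We know of no proof of the complete statement other than the original.

\section{Uniform convergence for interpolating predictors}\label{sec:main}

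Here is the result to be proved.

\begin{theorem}[{\cite[Theorem 4.1]{ZSS}}]\label{thm:main}
Suppose that $\lambda_n=o(n)$ and $1\le\alpha_n\to\alpha$. The worst-case gap
\[
\Gamma=\sup_{\norm w\le\alpha_n\norm{\wmn},\ \LS(w)=0}\big[\LD(w)-\LS(w)\big]
\]
satisfies $\displaystyle\lim_{n\to\infty}\lim_{d_J\to\infty}\E\Gamma=\alpha^2\sigma^2$.
\end{theorem}

\subsection{Comparing norm and risk}

For a positive definite matrix $W$, let $r(W)=\max\{\norm W,\norm{W^{-1}}\}\ge1$, so that the eigenvalues of $W$ lie in $[1/r(W),\,r(W)]$. Our only probabilistic tool is the following standard form of the law of large numbers. Its few lines of proof are in Appendix~\ref{app:lln}.

\begin{lemma}\label{lem:lln}
Let $W$ be the sample covariance of the first $N$ terms of an i.i.d.\ $\N(0,I_k)$ sequence. For fixed $k$, as $N\to\infty$, we have $W\to I_k$ almost surely and $r(W)\to1$ in $L^2$.
\end{lemma}

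The main step is deterministic. Set
\[
t=\frac{\lambda_n}{n},\qquad \eta=2t\norm{w_S^*}^2,\qquad \rho=r(W_S)\,r(W_J)+2t\ \ge 1 .
\]
In the limit, $t$ and $\eta$ vanish and $\rho$ tends to $1$.

\begin{prop}\label{prop:sandwich}
Whenever $W_S$ and $W_J$ are invertible,
\[
\frac{\alpha_n^2\sigma^2}{\rho^2}-\eta
\ \le\ \Gamma\ \le\
\alpha_n^2\,(\sigma^2+\eta)\Big(1+\frac n{d_J}\Big)\rho^2 .
\]
\end{prop}

\begin{proof}
For $u\in\R^{d_S}$ let $z_u=(w_S^*-u,\ \sigma)$, so that $Y-X_Su=Az_u$ and $\norm{z_u}^2=\ell(u)$. The predictor $(u,v)$ interpolates exactly when $X_Jv=Az_u$, and the shortest such $v$ has squared norm $(Az_u)\tp(X_JX_J\tp)^{-1}Az_u$. Hence $t$ times the least squared norm of an interpolator with signal part $u$ is
\begin{equation}\label{eq:q}
q(u)=t\norm u^2+z_u\tp Mz_u,\qquad\text{where}\quad M=\frac1nA\tp W_J^{-1}A .
\end{equation}
In particular $m:=\min q=t\norm{\wmn}^2$, and the signal parts of the predictors allowed in $\Gamma$ are exactly those with $q(u)\le\alpha_n^2m$. These predictors have $\norm v^2\le\alpha_n^2m/t$, so \eqref{eq:risk} gives
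\begin{equation}\label{eq:reduce}
\Phi\le\Gamma\le\Phi+\frac n{d_J}\alpha_n^2m,
\qquad\text{where}\quad
\Phi=\max\{\ell(u):q(u)\le\alpha_n^2m\}.
\end{equation}

Now compare $q$ with $\ell$. Since $W_S/r(W_J)\preceq M\preceq r(W_J)W_S$, we have $r(M)\le r(W_S)r(W_J)$. Also $t\norm u^2\le2t\,\ell(u)+\eta$. Therefore
\begin{equation}\label{eq:key}
\ell(u)/\rho\ \le\ q(u)\ \le\ \rho\,\ell(u)+\eta\qquad\text{for all }u.\tag{$\star$}
\end{equation}
Minimizing over $u$ gives $\sigma^2/\rho\le m\le\rho\sigma^2+\eta$.

The left half of \eqref{eq:key} shows that $\Phi\le\rho\,\alpha_n^2m$. Thus $\Gamma\le\alpha_n^2(\rho+n/d_J)(\rho\sigma^2+\eta)$, which implies the upper bound because $\rho\ge1$. For the lower bound, $q$ is continuous and unbounded above on $\R^{d_S}$, so some $u$ has $q(u)=\alpha_n^2m$. By the right half of \eqref{eq:key},
\[
\Gamma\ \ge\ \ell(u)\ \ge\ \frac{\alpha_n^2m-\eta}{\rho}\ \ge\ \frac{\alpha_n^2\sigma^2}{\rho^2}-\eta .\qedhere
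\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n$ large enough that $r(W_S)\in L^2$. By Lemma~\ref{lem:lln} and independence, $\rho\to r(W_S)+2t$ in $L^2$ as $d_J\to\infty$, and this limit tends to $1$ in $L^2$ as $n\to\infty$. So $\lim_n\lim_{d_J}\E\rho^2=1$. Proposition~\ref{prop:sandwich} and Jensen's inequality give
\[
\frac{\alpha_n^2\sigma^2}{\E\rho^2}-\eta
\ \le\ \E\Gamma\ \le\
\alpha_n^2\,(\sigma^2+\eta)\Big(1+\frac n{d_J}\Big)\E\rho^2 ,
\]
and both sides have iterated limit $\alpha^2\sigma^2$.

We must still check that the inner limit of $\E\Gamma$ exists. Complete the square in \eqref{eq:q} to write $q(u)=m+(u-c)\tp H(u-c)$, where $m$, $c$ and $H\succ0$ depend continuously on $M\succ0$. Then
\[
\Phi=\max_{\norm e\le1}\ \ell\Big(c+\sqrt{(\alpha_n^2-1)m}\;H^{-1/2}e\Big)
\]
is also continuous in $M$. As $d_J\to\infty$ we have $M\to W_S$ almost surely, so $\Gamma$ converges almost surely by \eqref{eq:reduce}. Moreover $0\le\Gamma\le2\alpha_n^2(\sigma^2+\eta)\rho^2$ and $\rho^2$ converges in $L^1$. Hence $\Gamma$ is uniformly integrable for large $d_J$, and $\E\Gamma$ converges.
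\end{proof}

Taking $\alpha_n=1$ shows that $\wmn$ is consistent. In this proof, that fact is a special case of the theorem and is not needed along the way.

\subsection{Norm balls without the interpolation constraint}

The same computation explains why the constraint $\LS(w)=0$ cannot be dropped. Theorem 3.2 of \cite{ZSS} shows that the expected supremum of $|\LD-\LS|$ over the ball of radius $\norm{\wmn}$ diverges, and its authors expected the same for the one-sided gap. This is indeed the case.

\begin{prop}\label{prop:ball}
If $\sigma>0$ and $\lambda_n=o(n)$, then
\[
\lim_{n\to\infty}\liminf_{d_J\to\infty}\ \E\sup_{\norm w\le\norm{\wmn}}\big[\LD(w)-\LS(w)\big]=\infty .
\]
\end{prop}

\begin{proof}[Proof sketch]
Let the junk part fit only a fraction $\theta$ of the residual. This multiplies its squared norm by $\theta^2$, so the ball contains such predictors with risk of order $\sigma^2/\theta^2$. Their gap is of order $\sigma^2/\theta$, and $\theta$ may be arbitrarily small. Appendix~\ref{app:ball} gives the complete argument.
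\end{proof}

\section{Discussion}

The constant $\alpha^2\sigma^2$ has a simple source. By \eqref{eq:key}, the constraint and the objective in \eqref{eq:reduce} are asymptotically one function, whose minimum is $\sigma^2$. Maximizing a function over its own sublevel set requires no duality. Because the comparison holds almost surely, with its error carried by the single variable $\rho$, there is also no exceptional event to handle when taking expectations, however small $\lambda_n$ may be.

The argument does rely on a split into a low-dimensional signal block and a junk block whose Gram matrix is nearly scalar. It does not replace the general-covariance results of \cite{ZSS,KZSS}. On the other hand, Proposition~\ref{prop:sandwich} uses only the risk formula \eqref{eq:risk}, and Gaussianity enters only through invertibility and Lemma~\ref{lem:lln}.

\section*{Broader Impact}

This note simplifies the proof of a known theorem and proposes no new learning method. Its likely use is in teaching, as a sharp example of interpolation learning that can be proved in full in one lecture.

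\begin{thebibliography}{10}

\bibitem{BLLT}
P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler.
Benign overfitting in linear regression.
\emph{Proceedings of the National Academy of Sciences} 117, 2020. arXiv:1906.11300.

\bibitem{BMR}
P.~L. Bartlett, A.~Montanari and A.~Rakhlin.
Deep learning: a statistical viewpoint.
\emph{Acta Numerica} 30, 2021.

\bibitem{BS}
D.~Barzilai and O.~Shamir.
Benign overfitting for general norms and distributions.
2026. arXiv:2609.33675.

\bibitem{KLS}
D.~Kobak, J.~Lomond and B.~Sanchez.
The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization.
\emph{Journal of Machine Learning Research} 21, 2020. arXiv:1805.10939.

\bibitem{KZSS}
F.~Koehler, L.~Zhou, D.~J. Sutherland and N.~Srebro.
Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting.
\emph{NeurIPS}, 2021. arXiv:2106.09276.

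\bibitem{LS}
G.~Lecu\'e and Z.~Shang.
A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality.
2022. arXiv:2203.05873.

\bibitem{NK}
V.~Nagarajan and J.~Z. Kolter.
Uniform convergence may be unable to explain generalization in deep learning.
\emph{NeurIPS}, 2019.

\bibitem{ZDKS}
L.~Zhou, Z.~Dai, F.~Koehler and N.~Srebro.
Uniform convergence with square-root Lipschitz loss.
2023. arXiv:2306.13188.

\bibitem{ZKSS}
L.~Zhou, F.~Koehler, D.~J. Sutherland and N.~Srebro.
Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression.
2021. arXiv:2112.04470.

\bibitem{ZSS}
L.~Zhou, D.~J. Sutherland and N.~Srebro.
On uniform convergence and low-norm interpolation learning.
\emph{NeurIPS}, 2020. arXiv:2006.05942.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:main}}

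\subsection{Sample covariances in fixed dimension (Lemma \ref{lem:lln})}\label{app:lln}

\begin{proof}
Write $W=ZZ\tp/N$ with $Z\in\R^{k\times N}$ standard Gaussian. The strong law gives $W\to I_k$, and hence $r(W)\to1$, almost surely. It therefore suffices to bound $r(W)\le\Tr W+\Tr W^{-1}$ in $L^3$, uniformly for large $N$. We have $NW_{ii}\sim\chi^2_N$. Also $N/(W^{-1})_{ii}$ is the squared distance from row $i$ of $Z$ to the span of the other rows, so it has law $\chi^2_{N-k+1}$. The bound follows for $N\ge k+6$ from
\[
\E(\chi^2_\nu)^3=\nu(\nu+2)(\nu+4),\qquad
\E(\chi^2_\nu)^{-3}=\frac1{(\nu-2)(\nu-4)(\nu-6)}\quad(\nu>6).\qedhere
\]
\end{proof}

\subsection{Divergence of the one-sided gap (Proposition \ref{prop:ball})}\label{app:ball}

This subsection is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}
Fix $\theta\in(0,\frac14]$ and a vector $u$ with $\ell(u)=\sigma^2/(2\theta^2)$. Let $v$ be the shortest solution of $X_Jv=Az_u$, and put $w=(u,\theta v)$. Take $n$ large enough that $t\norm u^2\le\sigma^2/8$. On the event $\{\rho\le1+\theta\}$,
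\[
t\norm w^2=t\norm u^2+\theta^2z_u\tp Mz_u
\le\frac{\sigma^2}8+\frac{\rho\sigma^2}2
\le\frac{3\sigma^2}4
\le\frac{\sigma^2}\rho\le m,
\]
so $\norm w\le\norm{\wmn}$. Since $Y-Xw=(1-\theta)Az_u$, on the same event
\[
\LS(w)=(1-\theta)^2z_u\tp W_Sz_u\le(1-\theta)^2(1+\theta)\,\ell(u)\le(1-\theta)\,\ell(u).
\]
As $\LD(w)\ge\ell(u)$, the gap at $w$ is at least $\theta\,\ell(u)=\sigma^2/(2\theta)$. Off the event the supremum is still nonnegative, because the ball contains $\wmn$. Finally, $\rho\ge1$ and $\lim_n\lim_{d_J}\E\rho^2=1$, so Markov's inequality gives $\lim_n\liminf_{d_J}\Pr(\rho\le1+\theta)=1$. The iterated lower limit of the expected supremum is thus at least $\sigma^2/(2\theta)$. Now let $\theta\to0$.
\end{proof}

\end{document}
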